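# SPSA-based adaptive control with two kinds of uncertainty: minimax accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** A cost $f(x)=\mathrm E F(x,w)$ is minimized on a ball in $\mathbb R^q$ from measurements $y_n=F(x_n,w_n)+v_n$. The cost is smooth and strongly convex with respect to its minimizer, and $F$ and its gradient have an integrable envelope. The external noise $v_n$ needs no moments and may react to the past. It must be fixed before $w_n$ and the current perturbation are drawn, and a positive fraction of its values must be bounded. For every Orlicz-type tail class of the envelope we find the minimax average excess cost of the applied controls, up to factors independent of $q$ and of the horizon $N\ge q^2$. The two kinds of uncertainty interact. With $T=N/q^2$, an envelope of finite variance gives the rate $T^{-1/3}$ instead of the classical $T^{-1/2}$. Even for bounded $F$ the rate is $T^{-1/2}\log T/\log\log T$. We also find how the rate improves when the noise has moments. The upper bounds are attained by an SPSA procedure that fits a rational function to empirical characteristic functions.

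**Key words:** Stochastic approximation, Adaptive control, Arbitrary noise, Heavy tails, Minimax rates

## 1 Introduction

Vakhitov and Granichin [1] study simultaneous perturbation stochastic approximation (SPSA) for a system with two kinds of uncertainty. The internal disturbance $w_n$ is random, and its effect depends on the control. The external noise $v_n$ is additive and almost arbitrary. They prove convergence when both have moments of some order $\rho\in(1,2]$, and they remark that an irregular $v_n$ cannot be absorbed into $w_n$.

This leaves open how arbitrary the external noise may be, and what it costs on top of the internal disturbance. We answer these questions for the control criterion, in which every applied point is charged.

For noise with a bounded second moment, arbitrariness costs nothing. On smooth strongly convex costs the average loss is of order $q/\sqrt N$ [5], and this is unimprovable already for Gaussian noise [6]. Later work on arbitrary noise keeps the second moment [7, 8] or bounds the bias or its increments [9]. Heavy tails are usually treated by clipping, which needs a moment of order above one (see, for example, [10]), or by medians, which need exact or approximate symmetry [11, 12]. Noise of which only a small fraction is bounded has been studied in linear regression [13] and in first-order optimization with a list of answers [14]. Here the law of $F(x,w)$ may change its shape with $x$, so medians do not locate the minimum of the mean.

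We obtain one formula for the minimax rate in terms of the tail of $F$ and the order $r\in[0,2]$ of the available moments of $v_n$. The value $r=0$ means no moments. Under the conditions of Section 3 the formula has three consequences.

1. Convergence needs only a first moment of the envelope of $F$ and $\nabla_xF$, and no moment of $v_n$. Almost all of the noise values may be outliers.
2. Noise that reacts to the past is, up to a constant, no worse than independent symmetric noise with a known law.
3. The two uncertainties together are harder than either alone. A finite-variance object without external noise has the rate $q/\sqrt N$. A bounded object in arbitrary noise loses only a logarithmic factor. A finite-variance object in arbitrary noise has the rate $(q^2/N)^{1/3}$.

The main tool is an inequality for polynomials weighted by a characteristic function (Lemma 1). Its constant does not depend on the degree, although the weight may vanish on most of the interval.

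## 2 Problem statement and SPSA algorithm

Let $X=\{x\in\mathbb R^q:\|x\|\le2\}$, with the Euclidean norm. At step $n$ the controller chooses $x_n\in X$, using earlier observations and its own randomization, and observes

$$y_n=F(x_n,w_n)+v_n. \tag{1}$$

The $w_n$ are independent with a common unknown law. Let $\theta$ minimize $f(x)=\mathrm E F(x,w)$.

**Problem.** Choose the controls so as to make the average loss

$$R_N=\frac1N\sum_{n=1}^N\mathrm E\{f(x_n)-f(\theta)\}$$

as small as possible.

The algorithm works in batches. A batch starts from an estimate $\hat\theta$ with $\|\hat\theta\|\le1$ and makes $m$ measurements at $x_t=\hat\theta+\beta\Delta_t$, where $0<\beta\le1$. Each $\Delta_t$ is drawn afresh, uniformly on the unit sphere. For $\omega\in[-1,1]$ put

$$U(\omega)=\frac q{m\beta}\sum_t\Delta_t\,\frac{e^{i\omega y_t}-1}{i\omega},\qquad V(\omega)=\frac1m\sum_te^{i\omega y_t}. \tag{2}$$

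The limit $U(0)$ is the usual one-measurement SPSA estimate of the gradient. Up to martingale errors, the external noise multiplies $U$ and $V$ by the same unknown factor. We therefore fit a rational function to $U/V$ and take its value at zero.

For an integer $k\ge1$ let $\ell=3k$ and

$$W(\omega)=\frac{\ell^3\omega^2}{(1+\ell^2\omega^2)^2},\qquad \|h\|_W^2=\int_{-1}^1\|h(\omega)\|^2W(\omega)\,d\omega .$$

Let $\mathcal Q_k$ consist of the pairs of polynomials $(D,B)$ of degree at most $\ell$, with values in $\mathbb C$ and $\mathbb C^q$, such that $D(0)=1$ and $|D|\le6$, $\|B\|\le6$ on $[-1,1]$. Define

$$(\hat D,\hat B)=\arg\min_{(D,B)\in\mathcal Q_k}\|DU-BV\|_W,\qquad \hat g=\operatorname{Re}\hat B(0). \tag{3}$$

This is a least squares problem on a compact convex set. If there are several minimizers, take the one whose coefficient vector has the least norm.

Given $\gamma\in(0,1)$, call the batch *accepted* if at least $\gamma m/8$ of its observations satisfy $|y_t|\le 1+16/\gamma$. After an accepted batch set

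$$\hat\theta\leftarrow\mathcal P(\hat\theta-\alpha\hat g), \tag{4}$$

where $\mathcal P$ projects on the unit ball. After a rejected batch keep $\hat\theta$.

Batches are grouped in stages. Put $\kappa=\lceil2/\gamma\rceil$ and $n_j=J\kappa^j$ for an integer $J$. During the first $n_0$ steps $x_n=\hat\theta=0$. Stage $j\ge1$ covers the steps $n_{j-1}<n\le n_j$ and consists of $J$ batches of equal length. The parameters are specified in Section 4.

Randomized perturbation algorithms are due to Granichin [2], Polyak and Tsybakov [3] and Spall [4]. We use the spherical form, as in [15]. Empirical characteristic functions were applied to robust mean estimation by Bahmani [16]. Clearing the denominator in (3) is Levy's method of rational fitting [17]. Cancelling an unknown common factor in this way is the cross-relation idea of blind identification [18].

## 3 Main conditions

Fix $r\in[0,2]$ and a function $\Psi:[1,\infty)\to[1,\infty]$. We require that $\Psi(1)=1$, that $\Psi(z)\ge z^r$, and that $\Psi(z)/z$ is nondecreasing and tends to infinity. Fix also $0<\mu\le M$, $S\ge1$, $\sigma\ge1$ and $\gamma\in(0,1)$.

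**(A)** The gradient of $f$ is $M$-Lipschitz on $X$, $\|\theta\|\le1$, and

$$(x-\theta,\nabla f(x))\ge\mu\|x-\theta\|^2,\qquad x\in X.$$

**(B)** Each $F(\cdot,w)$ is continuously differentiable. For some $Z(w)\ge1$ with $\mathrm E\Psi(Z)\le2$,

$$|F(x,w)|\le SZ(w),\qquad\|\nabla_xF(x,w)\|\le SZ(w),\qquad x\in X.$$

**(C)** There is a filtration $\{\mathcal F_n\}$ such that $v_n$ is $\mathcal F_{n-1}$-measurable, $w_n$ and the controller's randomization $\Delta_n$ are $\mathcal F_n$-measurable, and $w_n$, $\Delta_n$, $\mathcal F_{n-1}$ are independent.

**(D)** For every $n$,

$$\mathrm P\big\{\#\{t\le n:|v_t|\le S\}<\gamma n\big\}\le\sigma/\sqrt n .$$

**(E)** For every $n$ and $0<|\omega|\le1$,

$$\frac1n\sum_{t\le n}\mathrm E\min\{1,\omega^2v_t^2\}\le\sigma|\omega|^r .$$

Condition (E) follows from $\mathrm E|v_t|^r\le\sigma$ and is empty for $r=0$. Condition (D) holds for any sequence in which a fraction $\gamma$ of each initial segment lies in $[-S,S]$, whatever the other terms are. By Chebyshev's inequality it also holds, with a suitable $\sigma$, for independent variables with $\mathrm P\{|v_t|\le S\}\ge\gamma'>\gamma$.

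Condition (A) implies $\nabla f(\theta)=0$ and

$$\tfrac\mu2\|x-\theta\|^2\le f(x)-f(\theta)\le\tfrac M2\|x-\theta\|^2. \tag{5}$$

## 4 Accuracy of the sequence of controls

For integers $k\ge1$ denote

$$b(k)=\sup_{1\le z\le k}\frac z{\Psi(z)}\Big(\frac zk\Big)^k,\qquad \varphi_n=\inf_{k\ge1}\Big\{b(k)^2+\frac{q\,k^{1-r/2}}{\sqrt n}\Big\}.$$

We have $k^{-k}\le b(k)\le1$ and $b(k)\to0$. Hence $\varphi_n$ decreases to zero, and

$$\varphi_n\ge n^{-1/2},\qquad \varphi_n\le\sqrt{N/n}\,\varphi_N\quad(n\le N). \tag{6}$$

To tune the algorithm, first divide the observations by $S$. This reduces to $S=1$ and rescales $\mu$ and $M$. Put $\alpha=\mu/M^2$ and $\lambda=(1-\mu^2/M^2)^{1/2}$. Let $J$ be the least positive integer with $\lambda^{\gamma J/4}\le1/(4\kappa)$. In stage $j$ take $\beta^2=\min\{1,\varphi_{n_j}\}$ and any $k$ that attains the infimum in $\varphi_{n_j}$ within a factor of two.

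**Theorem 1.** *Under (A)–(E), algorithm (2)–(4) satisfies, for all $n$ and $N$,*

$$\mathrm E\|x_n-\theta\|^2\le C\varphi_n,\qquad R_N\le C\varphi_N .$$

*The constant $C$ depends only on $\mu,M,S,\sigma,\gamma$.*

**Theorem 2.** *There are $c>0$ and $C_0$, depending only on $\gamma$, with the following property. Let $\mu\le1\le M$, let $S,\sigma\ge C_0$, and let $N\ge q^2$. There is a symmetric density $p$ such that independent noise with this density satisfies (C)–(E), and every controller, even one that knows $p$, has*

$$R_N\ge c\,\varphi_N$$

*for some $F$ satisfying (A) and (B). All the functions $F(\cdot,w)$ can be taken quadratic with unit Hessian.*

The same arguments settle the simplest randomized experiment, the comparison of two controls.

**Theorem 3.** *Let the only controls be $\pm1$, and let $|F(\pm1,w)|\le SZ(w)$ with $Z$ as in (B). Assume (C)–(E) with $S,\sigma\ge C_0$. The minimax mean absolute error in estimating $f(1)-f(-1)$ from $N$ measurements is*

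$$\inf_{k\ge1}\big\{b(k)+k^{1-r/2}/\sqrt N\big\},$$

*up to factors depending only on $S,\sigma,\gamma$.*

The proofs are in the last two sections.

**Note 1.** Let $T=N/q^2\ge16$. The orders for the usual tail classes are as follows. In the first row $\rho>1$, $r\le\min\{\rho,2\}$, and the constants may depend on $\rho$.

| Envelope | $\Psi(z)$ for $z>1$ | Minimax $R_N$ | Error in Theorem 3 |
|---|---|---|---|
| moment of order $\rho$ | $z^\rho$ | $T^{-\frac{2(\rho-1)}{4\rho-2-r}}$ | $N^{-\frac{\rho-1}{2\rho-r}}$ |
| exponential tail | $e^{2(z-1)}$ | $T^{-1/2}(\log T)^{1-r/2}$ | $N^{-1/2}(\log N)^{1-r/2}$ |
| Gaussian tail or bounded | $e^{z^2-1}$ or $\infty$ | $T^{-1/2}\big(\frac{\log T}{\log\log T}\big)^{1-r/2}$ | $N^{-1/2}\big(\frac{\log N}{\log\log N}\big)^{1-r/2}$ |

Indeed, in the first row $b(k)=k^{1-\rho}$ for $k\ge\rho-1$. In the other two, $\log(1/b(k))$ is of order $k$ and $k\log k$ respectively for large $k$.

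**Note 2.** The moment orders of [1] correspond to $r=\rho\in(1,2]$, where the rate is $T^{-2(\rho-1)/(3\rho-2)}$. The endpoint $\rho=1$, excluded in [1], is covered as well. By the de la Vallée-Poussin criterion, every integrable envelope satisfies (B) for some $S$ and $\Psi$. Theorem 1 with $r=0$ then gives mean square convergence.

**Note 3.** The density in Theorem 2 depends on $N$ and $q$, but a familiar fixed law already produces the slowdown. Take $\Psi(z)=z^2$ and independent standard Cauchy noise, which satisfies (E) with $r=1$. For this $\Psi$ only Case 1 of Lemma 3 is needed. That case uses only inequality (12), which the Cauchy density satisfies with $r=1$. So for large enough $S$ and $\sigma$ the minimax loss is of order $T^{-2/5}$.

**Note 4.** Our conditions do not contain those of [1]. That paper uses $l_\rho$ norms, and it allows $v_n$ to depend on $w_n$ and to be weakly correlated with $\Delta_n$. For $r=0$, dependence on $w_n$ rules out any rate. To see this, take an event $A$ of probability $(1-\gamma)/2$ and $F=\frac12\|x\|^2\pm\mathbf 1_A(w)x^{(1)}$. Let $v_n$ be zero if $w_n\notin A$ and Gaussian with a huge variance otherwise. The two signs cannot be distinguished in $N$ steps.

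**Note 5.** The algorithm uses $\Psi,r,\mu,M,S,\gamma$, but not the horizon. We have not optimized the dependence of $C$ on $\gamma$, and the proof gives a very large one. Theorem 2 concerns the applied controls. It makes no claim about a final estimate obtained after free exploration.

## 5 Proof of Theorem 1

Throughout this section $S=1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 1.** *Let $V$ be the characteristic function of a probability measure that gives mass at least $\gamma_0>0$ to $[-s,s]$, where $s\ge1$. For every $\ell\ge1$ and every polynomial $G$ of degree at most $2\ell$ with values in $\mathbb C^q$,*

$$\|G(0)\|\le C(\gamma_0,s)\,\|GV\|_W .$$

The proof sums over scales, in the spirit of estimates for Green's functions [19]. It also uses the Fourier decay of subharmonic functions, an idea familiar from [20].

*Proof.* Taking the component along $G(0)$, we may assume $q=1$. By homogeneity it suffices to prove $|G(0)|\le C$ when $\|GV\|_W\le1$. Write

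$$|V(\omega)|^2=\int\cos(\xi\omega)\,Q(d\xi),$$

where $Q$ is the law of the difference of two independent variables with characteristic function $V$. Then $Q[-2s,2s]\ge\gamma_0^2$.

For complex $z$ put

$$h(z)=G(z)\frac{\sin^2(\ell z)}{\ell z},\qquad u=\log(1+|h|^2),\qquad L(t)=\max_{|z|\le t}u(z).$$

The function $h$ is entire and $h'(0)=\ell G(0)$. The function $u$ is smooth, nonnegative and subharmonic. Since $u\le|h|^2$ and $\sin^2x\le2x^2/(1+x^2)$ for real $x$,

$$\int_{-1}^1u\,|V|^2\,d\omega\le4/\ell . \tag{7}$$

*Step 1: $L(1)\le C\ell$.* By the formula for the Fejér kernel,

$$\int_{-1}^1|V|^2d\omega\ge\int(1-s|\omega|)_+|V|^2d\omega=\frac1s\int\Big(\frac{\sin(\xi/2s)}{\xi/2s}\Big)^2Q(d\xi)\ge c_0:=\frac{\gamma_0^2}{2s}.$$

As $|V|\le1$, the set of $\omega\in[-1,1]$ with $|V|^2\ge c_0/4$ and $|\omega|\ge c_0/8$ has measure at least $c_0/4$. On this set $W\ge c/\ell$. By Markov's inequality, $|G|^2\le C\ell$ on a subset $E$ of measure at least $c_0/8$.

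The Remez and Bernstein inequalities [21] give, for a polynomial of degree at most $d$,

$$\max_{|z|\le1}|G|\le3^d\max_{[-1,1]}|G|\le(24/|E|)^d\sup_E|G| .$$

Hence $|h|\le e^{C\ell}$ on the unit disc, and $L(1)\le C\ell$.

*Step 2: averages of $u$ on the real axis.* Let $0<t\le t_0:=1/(4s)$. Take a smooth function $\chi:\mathbb C\to[0,1]$ that equals one for $|z|\le t$, vanishes for $|z|\ge2t$, and has $|\nabla\chi|\le C/t$. Put

$$I(\xi)=\int_{\mathbb R}u\chi\cos(\xi\omega)\,d\omega .$$

By (7), $\int I\,dQ\le4/\ell$.

If $|\xi|\le1/(2t)$, the cosine is at least $1/2$ on the support of $\chi$. Thus $I(\xi)\ge\frac12\int_{-t}^tu\,d\omega$. This range of $\xi$ has $Q$-measure at least $\gamma_0^2$.

For the remaining $\xi$ we bound $|I(\xi)|$. Let $\chi_1(z)=\chi(z/2)$. Integrating $\chi_1^2u\,\nabla^2u\ge0$ by parts gives Caccioppoli's inequality

$$\iint\chi_1^2|\nabla u|^2\le4\iint u^2|\nabla\chi_1|^2\le CL(4t)^2 .$$

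Therefore $\iint|\nabla(u\chi)|^2\le CL(4t)^2$. Green's formula and the Cauchy–Schwarz inequality now yield

$$|I(\xi)|\le\Big|\int_{\mathbb R}u\chi\,e^{i|\xi|\omega}d\omega\Big|=2\Big|\iint_{\operatorname{Im}z>0}\bar\partial(u\chi)\,e^{i|\xi|z}\Big|\le CL(4t)\sqrt{t/|\xi|}.$$

Combining the two ranges, we get

$$\int_{-t}^tu\,d\omega\le\frac C\ell+C\,t\,L(4t)\,\vartheta(t),\qquad \vartheta(t)=\int_{t|\xi|>1/2}\frac{Q(d\xi)}{\sqrt{t|\xi|}} . \tag{8}$$

Put $t_j=2^{-j}t_0$. Summing a geometric series for each fixed $\xi$ shows that

$$\sum_{j\ge0}\vartheta(t_j)\le5. \tag{9}$$

*Step 3: from the real axis to discs.* Apply the maximum principle in the upper and lower half-discs of radius $t_0$. The harmonic measure of the semicircle at $z$ is at most $C|z|/t_0$. With Step 1 this gives, for non-real $z$ with $|z|<t_0$,

$$u(z)\le C\ell|z|+\frac1\pi\int_{-t_0}^{t_0}\frac{|\operatorname{Im}z|}{|z-\omega|^2}\,u(\omega)\,d\omega .$$

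Let $2t\le t_0$. By the sub-mean value property, $L(t)$ is at most four times the average of $u$ over the disc $|z|\le2t$. The average of $|\operatorname{Im}z|/|z-\omega|^2$ over this disc is at most $Ct/(t^2+\omega^2)$. Hence

$$\frac{L(t)}t\le C\ell+C\int_{-t_0}^{t_0}\frac{u(\omega)}{t^2+\omega^2}\,d\omega .$$

Define $A_{-1}=\ell$ and $A_j=A_{j-1}+t_j^{-2}\int_{-t_j}^{t_j}u\,d\omega$. Splitting the last integral into dyadic pieces gives

$$L(t_j)\le Ct_jA_j,\qquad j\ge1. \tag{10}$$

It follows that $L(4t_j)\le Ct_jA_{j-1}$ for all $j\ge0$. For $j\le2$ this comes from Step 1, and for $j\ge3$ from (10) with index $j-2$. Inequality (8) therefore becomes

$$A_j\le\big(1+C\vartheta(t_j)\big)A_{j-1}+\frac C{\ell t_j^2}.$$

By (9) the product of all the factors $1+C\vartheta(t_j)$ is bounded. Hence $A_j\le C(\ell+\ell^{-1}t_j^{-2})$.

Choose $j\ge1$ with $t_0/(4\ell)<t_j\le t_0/(2\ell)$. Then $A_j\le C\ell$, and (10) gives $|h|\le C$ on the disc $|z|\le t_j$. By Cauchy's estimate, $\ell|G(0)|=|h'(0)|\le C/t_j\le C\ell$. ∎

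**Lemma 2.** *Assume (B), (C) and (E). Consider a batch of length $m$ lying within the first $n$ steps. Let $\bar g$ be the average of $\nabla f$ over the ball of radius $\beta$ around $\hat\theta$. Then*

$$\mathrm E\big\{\|\hat g-\bar g\|^2\,\mathbf 1_{\rm accepted}\big\}\le C\Big(b(k)^2+\frac{q^2k^{2-r}\,n}{\beta^2m^2}\Big).$$

*Proof.* Let $\zeta$ be uniform in the unit ball. With $\hat\theta$ held fixed, put

$$D_0(\omega)=\mathrm E\,e^{i\omega F(\hat\theta+\beta\Delta,w)},\qquad B_0(\omega)=\mathrm E\big\{\nabla_xF(\hat\theta+\beta\zeta,w)\,e^{i\omega F(\hat\theta+\beta\zeta,w)}\big\}.$$

Then $|D_0|\le1$, $\|B_0\|\le\mathrm EZ\le2$ and $B_0(0)=\bar g$.

For a continuously differentiable $h$, the divergence theorem gives

$$\frac q\beta\,\mathrm E\{\Delta\,h(\hat\theta+\beta\Delta)\}=\mathrm E\nabla h(\hat\theta+\beta\zeta).$$

By this identity and (C), the $t$-th terms of $mU$ and $mV$ have conditional means $e^{i\omega v_t}B_0(\omega)$ and $e^{i\omega v_t}D_0(\omega)$ given $\mathcal F_{t-1}$. Thus

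$$U=HB_0+\eta_U,\qquad V=HD_0+\eta_V,\qquad H(\omega)=\frac1m\sum_te^{i\omega v_t},$$

where $\eta_U$ and $\eta_V$ are averages of martingale differences.

Clearly $\mathrm E|\eta_V|^2\le1/m$. Further,

$$|e^{i\omega y_t}-1|^2\le8|\omega|^rZ(w_t)^r+8\min\{1,\omega^2v_t^2\}.$$

Using $\mathrm EZ^r\le2$ and (E), we get $\mathrm E\|\eta_U(\omega)\|^2\le Cq^2n|\omega|^{r-2}/(\beta m)^2$. Since $\int W\,d\omega\le\pi/2$ and $\int W|\omega|^{r-2}d\omega\le\pi\ell^{2-r}$,

$$\mathrm E\big\{\|\eta_U\|_W^2+\|\eta_V\|_W^2\big\}\le C\,\frac{q^2k^{2-r}n}{\beta^2m^2}. \tag{11}$$

Next we construct a good element of $\mathcal Q_k$. In the definitions of $D_0$ and $B_0$, replace the exponential by its Taylor polynomial of degree $\ell$ on the event $\{Z\le k\}$, and by $1$ on its complement. Call the resulting polynomials $D_*$ and $B_*$. They satisfy $D_*(0)=1$ and $B_*(0)=\bar g$.

For $|\omega|\le1$ and $Z\le k$, the Taylor remainder is at most $Z^{\ell+1}/(\ell+1)!\le(Z/k)^k$. Since $z/\Psi(z)$ is nonincreasing, $z\min\{1,z/k\}^k\le b(k)\Psi(z)$ for all $z\ge1$. Hence, on $[-1,1]$,

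$$\max\{|D_*-D_0|,\|B_*-B_0\|\}\le2\,\mathrm E\big\{Z\min\{1,Z/k\}^k\big\}\le4b(k).$$

So $(D_*,B_*)\in\mathcal Q_k$ and $\|D_*B_0-B_*D_0\|\le12b(k)$. As $|H|\le1$,

$$\|D_*U-B_*V\|_W\le C\big(b(k)+\|\eta_U\|_W+\|\eta_V\|_W\big).$$

Finally, consider $G=\hat DB_*-D_*\hat B$. Its degree is at most $2\ell$, $G(0)=\bar g-\hat B(0)$, and

$$GV=D_*(\hat DU-\hat BV)-\hat D(D_*U-B_*V).$$

By the minimality in (3), $\|GV\|_W\le12\|D_*U-B_*V\|_W$. For an accepted batch, $V$ satisfies the hypothesis of Lemma 1 with $\gamma_0=\gamma/8$ and $s=1+16/\gamma$. Therefore $\|\hat g-\bar g\|\le\|G(0)\|\le C\|GV\|_W$. Squaring and using (11) proves the lemma. ∎

We now prove the theorem. Consider stage $j$. Its batch length $m$ satisfies $Jm\le n_j\le2Jm$.

Let $\Sigma_j$ be the sum of $\|\hat g-\nabla f(\hat\theta)\|$ over the accepted batches of the stage. Then $\mathrm E\Sigma_j^2\le C\varphi_{n_j}$. If $\varphi_{n_j}\le1$, this follows from Lemma 2, the bound $\|\bar g-\nabla f(\hat\theta)\|\le M\beta$ and the choice of $k$ and $\beta$. If $\varphi_{n_j}>1$, it follows from $\|\hat g\|\le6$ and $\|\nabla f\|\le2$.

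Next we count the accepted batches. By (D), outside an event of probability $\sigma/\sqrt{n_j}$, the stage contains at least $\gamma n_j-n_{j-1}\ge\gamma Jm/2$ steps with $|v_t|\le1$. Also $\mathrm P\{Z>16/\gamma\}\le\gamma/8$. By Chebyshev's inequality, outside an event of probability $C/n_j$, at most $\gamma Jm/4$ steps of the stage have $Z(w_t)>16/\gamma$.

Outside these two events, at least $\gamma Jm/4$ observations satisfy $|y_t|\le1+16/\gamma$. The rejected batches contain at most $\gamma Jm/8$ of them. So at least $\gamma J/8$ batches are accepted, with probability at least $1-C/\sqrt{n_j}$.

By (A), $\|x-\alpha\nabla f(x)-\theta\|\le\lambda\|x-\theta\|$. The projection does not increase the distance to $\theta$, and this distance never exceeds $2$. Let $\hat\theta_j$ be the estimate at the end of stage $j$, and put $d_j=\mathrm E\|\hat\theta_j-\theta\|^2$. Using (6), we obtain

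$$d_j\le2\lambda^{\gamma J/4}d_{j-1}+2\alpha^2\mathrm E\Sigma_j^2+\frac C{\sqrt{n_j}}\le\frac{d_{j-1}}{2\kappa}+C\varphi_{n_j}.$$

Since $\varphi_{n_{j-1}}\le\sqrt\kappa\,\varphi_{n_j}$ and $d_0\le1\le\sqrt J\,\varphi_{n_0}$, induction gives $d_j\le C\varphi_{n_j}$.

For a step $n$ of stage $j$ we have $\|x_n-\theta\|\le\|\hat\theta_{j-1}-\theta\|+\alpha\Sigma_j+\beta$. Hence $\mathrm E\|x_n-\theta\|^2\le C\varphi_{n_j}\le C\varphi_n$. For $n\le n_0$ this bound is immediate. Summing over $n$ with (5) and (6) gives $R_N\le C\varphi_N$. ∎

## 6 Proofs of Theorems 2 and 3

In this section constants depend only on $\gamma$, except in the upper bound of Theorem 3. We first construct the noise. Let

$$p_1(y)=c_1\sum_{\pm}\Big(\frac{\sin((y\pm\pi)/4)}{(y\pm\pi)/4}\Big)^4,$$

where $c_1$ makes $p_1$ a density. It is symmetric and positive. The two sines differ in phase by $\pi/2$, so $p_1$ lies between constant multiples of $(1+|y|)^{-4}$. For an integer $k\ge1$ put

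$$p(y)=(1-\nu)p_1(y)+\frac\nu k\,p_1\Big(\frac yk\Big),\qquad\nu=\frac{1-\gamma}4\,k^{-r}.$$

A variable $v$ with this density has $\mathrm E|v|^r\le C$, and $\mathrm P\{|v|>S\}\le(1-\gamma)/2$ for large $S$. So independent noise with density $p$ satisfies (C)–(E) if $C_0$ is large enough.

We need two properties of $p$. First,

$$P(y):=\int_{y-3k}^{y+3k}p\le Ck^{1+r}p(y), \tag{12}$$

because $P(y)\le C(1+|y|/k)^{-4}$ and $p(y)\ge ck^{-1-r}(1+|y|/k)^{-4}$.

Second, $p$ is entire, and $|p(y+z)|\le C(1+|z|)^4e^{|\operatorname{Im}z|}p(y)$ for real $y$ and complex $z$. This follows from $|\sin z/z|\le Ce^{|\operatorname{Im}z|}/(1+|z|)$. Cauchy's estimate on a circle of radius $j$ then gives

$$|p^{(j)}(y-a)|\le C(j+|a|)^5p(y),\qquad j\ge1,\ a\in\mathbb R. \tag{13}$$

The next lemma shows that this noise can hide the mean of a random slope. Its second case is a form of moment matching, a standard source of lower bounds [22].

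**Lemma 3.** *Let $0<\varepsilon\le b(20k)/4$. There is a random pair $(a,g)$ with $\mathrm Eg=\varepsilon$ and $\mathrm E\Psi(\max\{1,|a|,|g|\})\le2$ that has the following property. If $v$ has density $p$ and is independent of the pair, then the densities $\pi_t$ of $a+tg+v$ satisfy*

$$\mathrm{KL}(\pi_t,\pi_{t'})\le C\varepsilon^2k^{r-2}(t-t')^2,\qquad t,t'\in[-2,2].$$

*Proof.* We shall ensure that $\pi_t\ge p/2$ and

$$|\partial_t\pi_t(y)|\le C\varepsilon\big(k^{-2}P(y)+k^{-1}p(y)\big),\qquad|t|\le2. \tag{14}$$

This is enough. Indeed, $\mathrm{KL}(\pi_t,\pi_{t'})\le2\int(\pi_t-\pi_{t'})^2/p$, and (12) gives $\int P^2/p\le Ck^{1+r}\int P\le Ck^{2+r}$.

By the definition of $b$, there is $z\in[1,20k]$ with

$$\varepsilon\le\frac z{2\Psi(z)}\Big(\frac z{20k}\Big)^{20k}. \tag{15}$$

Let $\phi(a)=k^{-1}(1-|a|/k)_+$ be the triangular density. Note that $|\phi'|\le k^{-2}\mathbf 1_{[-k,k]}$.

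*Case 1: $z\ge k$.* Here $\varepsilon/k\le1/(2\Psi(k))\le1/2$. With probability $\varepsilon/k$, let $g=k$ and draw $a$ from $\phi$. Otherwise let $a=g=0$. The conditions on the pair hold, and $\pi_t\ge p/2$. Moreover,

$$\partial_t\pi_t(y)=-\varepsilon\,(p*\phi')(y-tk),$$

which gives (14).

*Case 2: $z<k$.* Let $d=6k$, and let $-z=a_0<\dots<a_d=z$ be equally spaced. Let $l_j$ be the Lagrange basis polynomials for these nodes. Put $\omega_j=\int l_j\phi$ and $\Gamma=\sum_j|\omega_j|$. Then $\sum_j\omega_j=1$ and

$$1\le\Gamma\le\sum_{j=0}^d\frac{(2k)^d}{(2z/d)^d\,j!\,(d-j)!}\le\Big(\frac{2ek}z\Big)^{6k}.$$

Put $\delta=2\varepsilon\Gamma\Psi(z)$ and $g_j=\delta\operatorname{sign}\omega_j$. By (15),

$$\delta\Gamma\le z\Big(\frac z{20k}\Big)^{20k}\Big(\frac{2ek}z\Big)^{12k}\le k\,20^{-8k}\le k^{-6}.$$

Let $(a,g)=(a_j,g_j)$ with probability $|\omega_j|/(2\Gamma\Psi(z))$, and let $a=g=0$ otherwise. Then $\mathrm Eg=\varepsilon$ and $\pi_t\ge p/2$. The condition on $\Psi$ holds because $|a_j|\le z$ and $\delta\le1$. We have

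$$\partial_t\pi_t(y)=-\varepsilon\sum_j\omega_j\,p'(y-a_j-tg_j).$$

By (13), deleting the shifts $tg_j$ changes the sum by at most $C\delta\Gamma k^5p(y)\le Cp(y)/k$.

The remaining sum is the integral against $\phi$ of the polynomial that interpolates $a\mapsto p'(y-a)$ at the nodes. By the interpolation remainder formula and (13), it differs from $(p'*\phi)(y)=(p*\phi')(y)$ by at most

$$\frac{(2k)^{d+1}}{(d+1)!}\sup_{|a|\le k}|p^{(d+2)}(y-a)|\le C(e/3)^{6k}k^5p(y)\le Cp(y)/k .$$

Since $|p*\phi'|\le k^{-2}P$, inequality (14) follows. ∎

*Proof of Theorem 2.* We use Assouad's method together with Shamir's observation [6] that a small loss limits exploration. Let $w=(a,g)$ be the pair from Lemma 3. For $u\in\{\pm q^{-1/2}\}^q$ put

$$F_u(x,w)=\tfrac12\|x\|^2+a+g\cdot(u,x).$$

Then $\theta=-\varepsilon u$ and $f(x)-f(\theta)=\frac12\|x+\varepsilon u\|^2$. Conditions (A) and (B) hold when $S\ge5$.

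Fix a controller, and let $R$ be the maximum of its loss $R_N$ over $u$. Put $\tau=q/\sqrt N\le1$ and

$$\varepsilon^2=c_2\min\{b(20k)^2,\ \tau k^{1-r/2}\} \tag{16}$$

with a small constant $c_2\le1/16$. We claim that $R\ge\varepsilon^2/8$.

We may assume $R\le\varepsilon^2$. Then $\sum_n\mathrm E_u\|x_n\|^2\le6N\varepsilon^2$ for every $u$. Let $\mathrm P_u$ be the law of all controls and observations, and let $u^i$ be $u$ with its $i$-th sign reversed. The chain rule and Lemma 3 give

$$\frac1q\sum_{i=1}^q\mathrm{KL}(\mathrm P_u,\mathrm P_{u^i})\le\frac{C\varepsilon^2k^{r-2}}{q^2}\sum_n\mathrm E_u\|x_n\|^2\le\frac{C\varepsilon^4}{\tau^2k^{2-r}}\le\frac12 .$$

By the Pinsker and Jensen inequalities, the total variation distance between $\mathrm P_u$ and $\mathrm P_{u^i}$ is at most $1/2$ on average over $u$ and $i$. So, for each $n$, the probability $\mathrm P_u\{u^{(i)}x_n^{(i)}\ge0\}$ is at least $1/4$ on average. On this event the $i$-th coordinate contributes at least $\varepsilon^2/(2q)$ to the loss. The claim follows.

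It remains to choose $k$. Let $k_*$ be the least $k\ge1$ with $b(20k)^2\le\tau k^{1-r/2}$. Using $20k_*$ in the definition of $\varphi_N$ gives $\varphi_N\le21\tau k_*^{1-r/2}$.

If $k_*>1$, take $k=k_*-1$. The minimum in (16) is then at least $\frac12\tau k_*^{1-r/2}$. If $k_*=1$, take $k=1$. The minimum is then $b(20)^2\ge20^{-40}\tau$. In both cases $R\ge c\varphi_N$. ∎

*Proof of Theorem 3.* For the upper bound, reduce to $S=1$ and extend $F(\cdot,w)$ affinely to $[-1,1]$. The bounds in (B) hold on this interval. Run one batch with $q=1$, $\hat\theta=0$, $\beta=1$ and $m=N$. Lemma 2 uses $F$ only on $[-1,1]$, and here $2\bar g=f(1)-f(-1)$.

By the count in Section 5, the batch is rejected with probability at most $C/\sqrt N$. In any case $|\hat g-\bar g|\le8$. Lemma 2 therefore gives

$$\mathrm E|\hat g-\bar g|\le C\big(b(k)+k^{1-r/2}/\sqrt N\big)$$

for every $k$.

For the lower bound, use $F_u$ with $u=\pm1$ and

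$$\varepsilon=c_3\min\{b(20k),\ k^{1-r/2}/\sqrt N\}.$$

The two values of $f(1)-f(-1)$ are $\pm2\varepsilon$. For small $c_3$, Lemma 3 gives $\mathrm{KL}(\mathrm P_1,\mathrm P_{-1})\le CN\varepsilon^2k^{r-2}\le1/2$. Hence every estimate errs by at least $2\varepsilon$ with probability at least $1/4$ under one of the two laws. Choosing $k$ as in the proof of Theorem 2, with $b$ in place of $b^2$, completes the proof. ∎
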